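# What Each Layer Adds to a Floating-Point Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does one attention layer add to a causally masked transformer that sums in floating point from left to right? Nowak, Cotterell, and Boumasmoud identify the power of such transformers, at unrestricted depth and under free wiring, with the star-free languages. We resolve this description layer by layer. With $k$ soft-attention layers and any number of sliding-window layers, transformers recognize exactly the languages of a definite semigroup followed by $k$ wreath factors of order-preserving maps. The resulting hierarchy is strict, and no amount of width or precision replaces a layer. Sliding windows can be eliminated in every standard floating-point format, but at a cost in depth: even with unrestricted width and precision, soft attention alone needs $\Theta(\log\log N)$ layers to read the $N$-th last symbol. Given enough exponent range, all our constructions can be carried out by linear maps, layer normalization, and ReLU networks, without the free-wiring assumption.

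## 1 Introduction

We study the depth that a finite-precision causal transformer needs to recognize a language at all input lengths. Nowak, Cotterell, and Boumasmoud (2026, Thm. 32 and Cor. 34) show that left-to-right soft attention without positional embeddings recognizes only star-free languages. They also conclude that this bound is tight when position-wise maps may be arbitrary, an assumption they call *free wiring*.

Their invariant is aperiodicity. Since it is preserved by wreath products, it gives the same bound for one layer as for a thousand. Their tightness argument also uses resets that take two or three additions, whereas a head performs one addition per token. Li et al. (2026) give a direct construction over a specially chosen number set, and leave the case of a prescribed format such as float32 open.

We replace aperiodicity by a finer invariant: the number of stages of order-preserving automata that a language requires. The fact that rounded addition preserves order already underlies the known upper bound. Our main step is a converse. Assisted by a window, one soft-attention layer simulates *every* order-preserving automaton in real time. We obtain four results.

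1. **Exact characterization.** The languages recognized with $k$ soft layers and any number of sliding-window layers are exactly those whose syntactic semigroup lies in an explicit class $\mathbf V_k$ (Theorem 16).
2. **Strictness.** In every format, $k$ one-head soft layers recognize a language that $k-1$ soft layers cannot, whatever their format, width, and windows (Theorem 18).
3. **Prescribed arithmetic.** Soft attention alone recognizes all star-free languages in every format (Theorem 19).
4. **The cost of a window.** Without sliding-window heads, reading the $N$-th last symbol takes $\Theta(\log\log N)$ layers, even if width and format may depend on $N$ (Theorem 21).

All impossibility results hold under free wiring. Proposition 22 removes that assumption from the constructions, at the price of a wider exponent range.

## 2 Algebraic Preliminaries

Languages are subsets of $\Sigma^+$, and $S(L)$ denotes the syntactic semigroup of $L$. Maps act on the right. In a wreath product, each factor is controlled by the old states of the factors to its left. A finite semigroup recognizes $L$ if and only if $S(L)$ divides it.

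A finite semigroup $S$ is **definite** if there is an $N$ with $st=t$ for all $s\in S$ and $t\in S^N$. It is **aperiodic** if there is an $\omega$ with $s^{\omega+1}=s^\omega$ for all $s$. Aperiodicity is preserved by direct products, wreath products, and division. A language is star-free exactly when its syntactic semigroup is finite and aperiodic (Schützenberger 1965).

A **stream** is a sequence $x_1x_2\cdots$ over a finite set. We let $x_t$ be a blank symbol for $t\le0$ and write $x(s,t]=x_{s+1}\cdots x_t$. The **$N$-window** at $t$ is $x(t-N,t]$.

**Definition 1.** $O_n$ is the monoid of order-preserving maps of $\{0,\dots,n-1\}$. A finite automaton is **monotone** if its states are totally ordered and every letter preserves the order. A **monotone core** consists of finitely many monotone automata running in parallel. Its output is an arbitrary function of their old states and the current input.

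Orbits of an order-preserving map are monotone sequences, so $f^{n+1}=f^n$ for all $f\in O_n$.

**Definition 2.** A function on streams has **level $k$** if it is computed by forming the $N$-windows, for some $N$, and passing them through $k$ successive monotone cores. For $k=0$, the output is a function of the window. A language has level $k$ if the function reporting membership of each prefix does.

**Definition 3.** $\mathbf V_k$ is the class of semigroups that divide a wreath product
$$(S_0,Z_0)\wr(S_1,Z_1)\wr\cdots\wr(S_k,Z_k),\tag{1}$$
where $S_0$ is definite and each other factor is a finite parallel composition of monoids $O_n$ acting on their chains.

The following is an instance of the wreath product principle.

**Proposition 4.** *A language $L$ has level $k$ if and only if $S(L)\in\mathbf V_k$.*

*Proof.* Suppose $L$ has level $k$. Store the window in a first component. When letter $t$ arrives, let the cores process the stored window $t-1$, or stay idle if that window is blank. The transition semigroup lies in a product (1), and the state after letter $t$ determines the output at $t$.

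Conversely, let a morphism into (1) recognize $L$. Run the resulting cascade from all its states in parallel, which determines the image of the input. The zeroth coordinates are functions of a window, and for each $j\ge1$ the $j$-th coordinates form a monotone core. ∎

## 3 Floating-Point Transformers

We keep the four assumptions of Nowak et al.: finite precision, causal masking, no positional embeddings, and left-to-right evaluation.

### 3.1 Arithmetic

**Definition 5.** A **format** is a binary floating-point system with precision $p\ge2$, a finite exponent range, subnormal numbers, and overflow to $\pm\infty$. Its rounding map $\mathrm{fl}$ rounds to nearest, with ties to even. We write $M=2^p$ and require $1/M$ and $2M$ to be normal numbers. A **float** is a finite number of the format.

This covers bfloat16 and IEEE binary16, binary32, and binary64. We use the following standard facts about floats $x,y,c$.

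- **A1.** The map $x\mapsto\mathrm{fl}(x+c)$, extended to fix $\pm\infty$, preserves order.
- **A2.** The integers in $[-M,M]$ and the even integers in $[-2M,2M]$ are floats. An odd integer of absolute value between $M$ and $2M$ rounds to the adjacent multiple of $4$.
- **A3.** If $\mathrm{fl}(x+c)$ is finite, it differs from $x+c$ by at most $|\mathrm{fl}(x+c)|/M$. If $x\ne y$, then $|x-y|\ge |x|/M$.
- **A4.** If $|x|>2M|c|$, then $\mathrm{fl}(x+c)=x$. An interval $[\alpha,2\alpha)$ with $\alpha>0$ contains at most $M/2$ floats.

### 3.2 Heads and Layers

For each possible query, a **soft head** keeps a numerator and a denominator, both initially zero. Position $i$ adds a weight $\lambda$ to the denominator and $\mathrm{fl}(\lambda v_i)$ to the numerator, rounding each addition. Here $\lambda$ is the computed exponential of the score and $v_i$ is the value. We assume these summands are finite, so no accumulator becomes NaN.

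At position $t$, the head returns the rounded quotient accumulated over positions $i<t$ for the current query. It returns $0$ at $t=1$. A **sliding head** returns the value at $t-1$, or a fixed initial value at $t=1$.

**Definition 6.** A **layer** has finitely many heads. Their queries, keys, and values are arbitrary functions of the layer's current input. The layer's output is an arbitrary function of that input and the readouts. A **transformer** is a sequence of layers whose output at the last position decides acceptance. Its **soft depth** is the number of layers containing a soft head. It is **pure** if all its heads are soft.

In our constructions, every layer includes its input in its output.

**Lemma 7.** *A transformer of soft depth $k$ computes a function of level $k$.*

*Proof.* By A1, each scalar accumulator of each query is a monotone automaton. So are the flag recording that $t>1$ and every sliding head, whose transitions are constant maps. Hence each layer is a monotone core.

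A layer with only sliding heads does not raise the level. Indeed, if $f(t)$ has level $j$, so does $(f(t-1),f(t))$. To see this, widen the window by one and add to every core a copy that runs one step behind. ∎

## 4 From Rounded Sums to Automata

This section collects the lemmas used in Section 5. Their full proofs are in Appendices A to C.

### 4.1 What Rounded Sums Can Do

**Definition 8.** A **register** is a sequence $z_t=\mathrm{fl}(z_{t-1}+c_t)$ that never overflows, where the fixed initial value $z_0$ and the increments $c_t$ are integer floats. A stream computed from the input $w$ is **prepared** if its $t$-th symbol determines whether $t\le M$ and, if so, determines $w_1\cdots w_t$.

**Lemma 9 (Readout).** *Three pure layers, or $M$ sliding layers, produce a prepared stream. Suppose finitely many registers have increments that are functions of the current symbol of a prepared stream. Then one pure layer outputs all their values $z_{t-1}$ and $z_t$.*

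*Proof sketch.* With zero scores, the denominator settles at $M$, and division by $M$ is exact.

**Lemma 10 (Programs).** *Let $8n\le M$ and $f\in O_n$. There is a sequence of $12n$ integer floats whose successive rounded addition takes $4i$ to $4f(i)$, without overflow, for every $0\le i<n$.*

*Proof sketch.* Adding $\pm1$ moves the points below $M$ and fixes the multiples of $4$ above $M$. This adjusts one gap at a time.

We call this sequence the **program** of $f$. It takes $12n$ positions to execute, so transitions must be collected into well-separated batches.

**Lemma 11 (Scheduling).** *Let $\eta\colon X^*\to O_n$ be a morphism, with $X$ finite, and let $r\ge2$. There are an integer $R$ and functions $g_t,h_t\in O_n$ of the $R$-window at $t$ such that*
$$\eta(x_1\cdots x_t)=g_1\cdots g_t\,h_t,$$
*and the positions with $g_t\ne1$ are at least $r$ apart.*

*Proof sketch.* Aperiodic stretches can be cut into long blocks by a local rule. In periodic stretches, all but boundedly many repetitions can be skipped.

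**Lemma 12 (Latch).** *Suppose a prepared stream carries a flag and a datum at each position. Two pure layers output the datum at the latest flagged position $\le t$ and at the latest flagged position $<t$, with a default if there is none.*

*Proof sketch.* The parity of a saturating counter lets two registers take turns. One is erased while the other is written.

**Lemma 13 (Squaring).** *Let $\ell\ge2$ and $r=12(\ell+1)$. Suppose $M\ge\ell r$ and $4M^2$ is a float. An absolute constant number of pure layers turns a prepared stream containing the $2r$-window of the input into one containing its $\ell r$-window.*

*Proof sketch.* Occurrences of a factor with no short period are far enough apart to run programs. These programs remember the last $\ell$ blocks between occurrences.

### 4.2 What Rounded Sums Cannot Do

The **relay language** $L_k$ has alphabet $\{0,1,\#,c_2,\dots,c_k\}$. Its letters act on bits $\xi_1,\dots,\xi_k$, initially zero. The letters $0$ and $1$ overwrite $\xi_1$, the letter $c_j$ copies $\xi_{j-1}$ to $\xi_j$, and $\#$ does nothing. A word belongs to $L_k$ if it leaves $\xi_k=1$.

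**Lemma 14 (Relay).** *For $k\ge1$, the language $L_k$ has level $k$ but not level $k-1$.*

*Proof sketch.* Two words that a cascade confuses can be expanded, using one more copy letter, into two words that it still confuses after one more monotone core.

**Lemma 15 (Erasure).** *Let $A$ and $B$ be sequences of $m$ floats each, acting by successive rounded addition, and let $K=2048m^2-1$. In every format, each fixed point of $BA(AB)^K$ is a fixed point of $AB$.*

*Proof sketch.* The sequences $AB$ and $BA$ have the same exact sum, so their effects differ only by rounding errors. These errors cannot sustain $K$ rounds of strictly monotone motion.

## 5 Expressivity by Depth

### 5.1 The Languages of Soft Depth $k$

**Theorem 16.** *For every language $L$ and every $k\ge0$, the following are equivalent.*

1. *In some format, $L$ is recognized by a transformer of soft depth at most $k$.*
2. *The same holds in every format of sufficiently large precision.*
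3. *$S(L)\in\mathbf V_k$.*

*Proof.* Statement 2 implies 1, and 1 implies 3 by Lemma 7 and Proposition 4.

Assume 3, so that $L$ has level $k$. Sliding layers prepare the stream and form windows of any width. It therefore suffices to simulate a monotone core by sliding layers followed by one soft layer.

Consider one automaton of the core, with $n$ states, initial state $q_0$, and transition morphism $\eta$. Assume $M\ge8n$ and apply Lemma 11 with $r=12n$. Start a register at $4q_0$. Whenever $g_t\ne1$, feed it the program of $g_t$ at positions $t,\dots,t+r-1$. At all other positions, feed it $0$.

The programs do not overlap. The current increment and the unexecuted part of the current program are functions of the $(R+r)$-window. By Lemma 9, one soft layer therefore obtains $z_{t-1}$ and $z_t$.

Applying the unexecuted additions to $z_t$ gives $4(q_0g_1\cdots g_t)$, and $h_t$ then gives the automaton's state. These are position-wise operations. With a window wider by one, the same computation on $z_{t-1}$ gives the old state. All automata of the core are simulated in the same soft layer, which can then output what the core outputs. ∎

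In particular, the three smaller classes studied by Nowak et al. all fit within two soft layers.

**Corollary 17.** *Every locally $\mathcal R$-trivial language is recognized, in some format, with soft depth at most two.*

*Proof.* By Stiffler (1973), a locally $\mathcal R$-trivial semigroup divides the wreath product of a definite and an $\mathcal R$-trivial semigroup (see Nowak et al., Thm. 50). So the language is computed by a window followed by an automaton whose only cycles are loops.

For each simple path $q_0\xrightarrow{a_1}\cdots\xrightarrow{a_m}q_m$ from the initial state, use a counter that moves from $i-1$ to $i$ on $a_i$ and otherwise stays. This counter is monotone. In a second core, raise a permanent flag if the counter, while at $i$, reads a letter that is neither $a_{i+1}$ nor a loop at $q_i$. The automaton is in state $q$ exactly when some path ending in $q$ has its counter at the end and its flag down. ∎

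### 5.2 Every Layer Counts

**Theorem 18.** *For every $k\ge1$ and every format, some language is recognized by a pure transformer with $k$ layers and one head per layer, but by no transformer of soft depth less than $k$ in any format.*

*Proof.* Use the letters $\#$ and ${\uparrow_j},{\downarrow_j},s_j$ for $1\le j\le k$. The head of layer $j$ has zero scores. Its value is $M$ on ${\uparrow_j}$ and $-M$ on ${\downarrow_j}$. On $s_j$, its value is $1$ if $j=1$ or the readout of layer $j-1$ is nonzero. All other values are $0$. Accept when the readout of layer $k$ is nonzero, and call the recognized language $L$.

Define a morphism $h$ by
$$h(0)={\uparrow_1}{\downarrow_1}\#,\qquad h(1)={\uparrow_1}{\downarrow_1}s_1\#,\qquad h(\#)=\#,\qquad h(c_j)={\uparrow_j}{\downarrow_j}s_j\#.$$
By A2, the word ${\uparrow_j}{\downarrow_j}$ resets a numerator in $\{0,1\}$ to $0$. So on $h(w)$, the numerators at each $\#$ are the bits $\xi_1,\dots,\xi_k$. Denominators are at most $M$, so nonzero bits give nonzero readouts. Hence $h^{-1}(L)=L_k$.

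Every semigroup recognizing $L$ therefore recognizes $L_k$. Lemma 14 gives $S(L)\notin\mathbf V_{k-1}$, and Theorem 16 applies. ∎

### 5.3 Soft Attention Alone

**Theorem 19.** *In every format, pure transformers recognize exactly the star-free languages.*

*Proof.* Semigroups in $\mathbf V_k$ are aperiodic, which gives the known inclusion.

Conversely, by Krohn and Rhodes (1965), an aperiodic semigroup divides a wreath product of factors whose transformations are identities or constant maps. Each such factor is a latch: flag the positions where a constant map is applied, and take its image as the datum. Prepare the stream by Lemma 9. Then simulate the factors successively by Lemma 12, from all initial states in parallel. ∎

**Remark 20.** Li et al. (2026) normalize the weights before summing the values. Our construction also works under that convention. Past position $M$, all weights equal $1/M$, so the head again returns $z_{t-1}/M$ exactly. A head with values in $\{0,1\}$ still detects whether some earlier position has a given property, so $M+O(1)$ layers prepare the stream.

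Li et al. prove that regular languages recognized with algebraic rotary frequencies are star-free. Their Open Problem 1 asks whether these languages can be recognized over the same number set without positional encoding. The answer is therefore yes for every format of Definition 5, including float32.

Let $W_N\subseteq\{0,1\}^+$ consist of the words whose $N$-th last letter exists and is $1$. It has level $0$. The next theorem shows that the sliding layers in Theorem 16 cannot be replaced by any fixed number of soft layers.

**Theorem 21.** *The least depth of a pure transformer recognizing $W_N$, over all formats and widths, is $\Theta(\log\log N)$. Depth $k$ forces $N\le64^{3^k-1}$, and depth $O(\log\log N)$ is attained with precision $O(\log N)$.*

*Proof.* **Lower bound.** Let $a_0=0$ and $b_0=1$. Given words $a_j,b_j$ of length $m_j$, put $K=2048m_j^2-1$ and
$$a_{j+1}=(a_jb_j)^{K+1},\qquad b_{j+1}=b_ja_j(a_jb_j)^K.$$
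Then $m_{j+1}=4096m_j^3$, so $m_j=64^{3^j-1}$.

Fix a pure transformer of depth $k$. We claim that for each $j\le k$ there is a nonempty word $w$ such that $a_j$ and $b_j$ both fix the state of the first $j$ layers after $w$. This is vacuous for $j=0$.

Suppose it holds for $j<k$. On continuations of $w$ in $\{a_j,b_j\}^*$, each accumulator of layer $j+1$ receives one fixed sequence $A$ for every $a_j$ and one fixed sequence $B$ for every $b_j$. Append copies of $b_{j+1}$ to $w$ until each of these finitely many accumulators reaches a fixed point of its map $BA(AB)^K$. This happens by A1. By Lemma 15, the word $a_{j+1}$ fixes them too, which proves the claim.

If $N>m_k$, the transformer gives the same answer on $wa_k0^{N-m_k}$ and $wb_k0^{N-m_k}$. Their $N$-th last letters are $0$ and $1$, so it does not recognize $W_N$.

**Upper bound.** Prepare the stream. Then form the $192$-window by repeatedly using a latch with every position flagged. Lemma 13 takes a window of width $m=24(\ell+1)\ge192$ to one of width $m(m-24)/48\ge m^2/96$. After $i$ applications we therefore have width $96\cdot2^{2^i}$. This reaches $N$ for some $i=O(\log\log N)$, and the lemma requires only $M=O(N^2)$. ∎

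### 5.4 Removing Free Wiring

Call a transformer **standard** if it has the form of Nowak et al. (App. B), with linear head maps, residual connections, layer normalization, and a linear threshold decoder. We take its feedforward blocks to be ReLU networks with two hidden layers. All operations are rounded, and sums run from left to right.

**Proposition 22.** *Suppose a transformer has zero scores and integer values, and never overflows. After enlarging the exponent range, its language is recognized by a standard transformer with the same precision, layers, and heads.*

The proof is in Appendix D. All our constructions satisfy the hypothesis once the exponent range is large enough; for Theorem 18 this follows from A4. Thus Theorem 21 and the equivalence of statements 1 and 3 in Theorem 16 hold for standard transformers. Theorems 18 and 19 hold for them at every precision, with an exponent range that depends on the language.

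| Attention | Format | Soft depth | Languages |
|---|---|---|---|
| soft and sliding | free | $k$ | exactly those of $\mathbf V_k$ |
| soft | fixed or free | $k$ | within $\mathbf V_k$, not within $\mathbf V_{k-1}$ |
| soft | any fixed one | unbounded | exactly the star-free ones |
| soft | free | $\Theta(\log\log N)$ | necessary and sufficient for $W_N$ |

*Table 1: Summary of the results under free wiring.*

## 6 Related Work

The model, the query-indexed accumulators, the use of order preservation, and resetting by absorption come from Nowak et al. (2026). Li et al. (2026) extend the order argument to rotary embeddings. Neither of their characterizations distinguishes depths. Li and Cotterell (2025, 2026) obtain the $\mathcal R$-trivial and locally $\mathcal R$-trivial languages under different numerical semantics.

Depth hierarchies are known for other forms of attention. Yang, Chiang, and Angluin (2024) derive one for hard attention from the until hierarchy of Etessami and Wilke (2000). Yang, Cadilhac, and Chiang (2025) prove one for soft attention whose internal sums are not rounded. Guo et al. (2026) use the stabilization of repeated rounded addition, after a number of steps that depends on the precision. The bound in Lemma 15 is independent of the format. On the algebraic side, Higgins (1995) showed that not every aperiodic semigroup divides some $O_n$. Lemma 14 extends this to every fixed number of wreath factors.

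Several of our tools have precedents. Hwang et al. (2025) compute with sequences of rounded additions in feedforward networks, and Park et al. (2024) study exact memorization by floating-point ReLU networks. The marks in Lemma 11 follow the marker lemma of Krieger (1982). Lemma 13 uses the periodic/aperiodic case distinction of parallel string matching (Vishkin 1985) and the colexicographic order familiar from Wheeler graphs (Gagie, Manzini, and Sirén 2017).

## 7 Discussion

When windows are available and precision is free, one soft layer is worth exactly one stage of order-preserving automata. The least soft depth of a star-free language is then an invariant of its syntactic semigroup. Without windows, the limit of one addition per token imposes a further cost, which Theorem 21 determines for the languages $W_N$.

We do not characterize pure transformers exactly at each depth, and we give no algorithm for membership in $\mathbf V_k$. Our constructions are very wide and depend on exact rounding behavior, so they concern representation rather than learning. We also leave open whether free wiring can be removed while the exponent range stays prescribed.

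## A Simulating Automata

### Proof of Lemma 9

All scores are zero, so the denominator read at $t$ is $\min(t-1,M)$. An integer numerator gives readout zero only if it is itself zero.

With $M$ sliding layers we obtain the $(M+1)$-window, which is prepared. Alternatively, use the following three pure layers.

1. A head with constant value $1$ detects $t=1$.
2. For each $2\le j\le M$, a head has value $2-j$ at position $1$ and value $1$ elsewhere. Its numerator at $t\ge2$ is $\min(t-j,M)$, so it detects $t=j$.
3. For each $j\le M$ and each letter $a$, a head has value $1$ if $t=j$ and $w_t=a$, and value $0$ otherwise. Together with the current letter, these heads reveal the prefix for $t\le M$.

To read a register, give a head the value $z_1$ at position $1$ and the value $c_t$ afterwards. For $t>M$, its readout is exactly $z_{t-1}/M$. For $t\le M$, the current symbol determines the input prefix and hence $z_{t-1}$. Finally, $z_{t-1}$ and $c_t$ determine $z_t$. ∎

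### Proof of Lemma 10

For integers $|i|,|j|<n$ and $\epsilon=\pm1$, start from $4i$ and add
$$M-4j,\quad\epsilon,\quad\epsilon,\quad\epsilon,\quad\epsilon,\quad4j-M.$$
The first addition gives $M+4(i-j)\in(0,2M)$ exactly. By A2, the next four additions are either all exact or all absorbed, and the last is exact.

In units of $4$, the choice $\epsilon=1$ gives the map $\alpha_j$ that increments every $i<j$ and fixes the rest. The choice $\epsilon=-1$ gives the map $\beta_j$ that decrements every $i\le j$ and fixes the rest.

Track the images $y_0\le\dots\le y_{n-1}$, initially $y_i=i$. For each $i\ge1$ in turn, we change the gap $y_i-y_{i-1}$ from $1$ to $d_i=f(i)-f(i-1)$. If $d_i=0$, apply $\alpha_{y_i}$. Otherwise apply $\beta_{y_{i-1}}$ a total of $d_i-1$ times, each time with the current $y_{i-1}$. No other gap changes.

There are at most $n-1$ operations of each kind, and $y_{n-1}$ never moves. So $|y_i|<n$ throughout. Finish by adding $4(f(n-1)-n+1)$. This uses at most $12(n-1)+1$ additions, which we pad with zeros. ∎

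### Proof of Lemma 11

Call a word **smooth** if it has a period less than $r$. Two occurrences of a non-smooth word of length $2r$ are at least $r$ apart. We also need the following fact.

**Fact 23.** *If all factors of length $2r$ in a finite or infinite word of length at least $2r$ are smooth, then they have the same least period, and it is a period of the whole word.*

*Proof.* Consecutive factors with least periods $\pi,\pi'$ overlap in $2r-1\ge\pi+\pi'$ letters. By Fine and Wilf (1965), the overlap then has period $\gcd(\pi,\pi')$. It contains a full period of each factor, so both factors have this period. Minimality gives $\pi=\pi'$. Any two positions at distance $\pi$ lie in a common factor. ∎

Extend $x$ arbitrarily to the right, and let blanks act as the identity. Call a property of $t\in\mathbb Z$ *local* if it depends only on the letters within a bounded distance of $t$.

**Marks.** List the non-smooth words of length $2r$. For each such word $z$ in turn, mark every $t$ such that $x(t-r,t+r]=z$ and no previously chosen mark lies at distance less than $r$. The list is finite, so being marked is local. Marks are at least $r$ apart. If no mark lies at distance less than $r$ from $t$, then $x(t-r,t+r]$ is smooth.

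**Cuts.** Suppose $t$ is at distance at least $nr$ from every mark, and let $\pi$ be the least period of $x(t-r,t+r]$. Call $t$ *extra* if $x(t-\pi,t]$ is lexicographically least among its rotations. A *cut* is a mark or an extra position. Being a cut is local.

Let $s<s'$ be consecutive marks with $s'-s\ge2nr$, where we allow $s=-\infty$ and $s'=\infty$. By Fact 23, all factors of length $2r$ in $x(s,s']$ have one least period $\pi<r$, which is a period of $x(s,s']$. By minimality, the $\pi$ rotations of a period are distinct. So the extra positions between $s$ and $s'$ form one residue class modulo $\pi$ within $[s+nr,s'-nr]$.

It follows that consecutive cuts are always at most $(2n+1)r$ apart. The blocks between them are of two kinds.

- A block with a mark at either end has length at least $r$.
- A block between two extra positions is a word $v$ immediately preceded by $v^n$. Since $\eta(v)^{n+1}=\eta(v)^n$, it does not change the image of the prefix.

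Let $G_t$ be the image of the block ending at $t$ if there is one of the first kind, and let $G_t=1$ otherwise. Positions with $G_t\neq1$ are positive and at least $r$ apart. By induction over cuts, $\eta(x(-\infty,c])=\prod_{s\le c}G_s$ at every cut $c$.

Choose $R_0$ so that $G_t$ and the property of being a cut depend only on letters within distance $R_0$ of $t$. Put $g_t=G_{t-R_0}$ and $h_t=\eta(x(c,t])$, where $c$ is the last cut with $c\le t-R_0$. Both are functions of a bounded window ending at $t$, and they satisfy the required identity. ∎

### Proof of Lemma 12

Encode the data in bits, with the default encoded by zeros, and treat each bit separately. Let $b_t$ be the latest flagged bit, with $b_0=0$.

The first layer runs a register $y$ with $y_0=0$. Its increment is $+1$ on a flagged $1$, is $-1$ on a flagged $0$, and is $0$ otherwise. By A2, it saturates at $\pm M$. Call $t$ a *move* if $y_t\ne y_{t-1}$. Every move changes the parity of $y$. A flagged position that is not a move pushes $y$ against the bound it has already reached, so it repeats the previous flagged bit. Hence $b_t$ changes only at moves.

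The second layer runs registers $z^0$ and $z^1$, initially $0$ and $M$. At a move with $y_t\equiv i\pmod2$, the bit $b_t$ is the current datum. Add $b_t-M$ to $z^i$ and add $M$ to $z^{1-i}$. At other positions, add $0$ to both.

Since $\mathrm{fl}(0+M)=\mathrm{fl}(1+M)=M$, induction shows that the register indexed by the parity of $y_t$ holds $b_t$, while the other holds $M$. Lemma 9 supplies the old and new values of all three registers, and hence $b_{t-1}$ and $b_t$. ∎

## B Squaring a Window

### Proof of Lemma 13

Put $N=\ell r$. Each of the following steps takes a constant number of layers, however many instances of it run in parallel.

**Timers.** Given flags $e_t$, with $e_0=0$, obtain $e_{t-1}$ by a latch. Start a register at $M$ and use these increments:

| $(e_{t-1},e_t)$ | $(0,1)$ | $(1,1)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|
| increment | $2M^2$ | $0$ | $-2M^2$ | $1$ |

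The float after $2M^2$ is $2M^2+4M$, so adding $2M^2$ erases every value in $[0,M]$. The register therefore equals $2M^2$ at a flag and $\min(i-1,M)$ at distance $i\ge1$ after the latest flag. Before any flag it equals $M$. We obtain the time since the latest flag, capped at $N$, at both $t-1$ and $t$.

**Sparse histories.** Suppose flags are at least $r$ apart and carry labels from a finite ordered set $\Lambda$ that includes a padding label. We compute the word $\lambda\in\Lambda^\ell$ of the last $\ell$ labels.

Order words of equal length colexicographically, comparing last letters first. Fix $u\in\Lambda^\ell$. Let $\theta_i(\lambda)$ be $1$ if the length-$i$ suffix of $\lambda$ is at least $u_1\cdots u_i$, and $0$ otherwise. Each $\theta_i$ is nondecreasing in $\lambda$. So the vectors $(\theta_1,\dots,\theta_\ell)$ form a chain with at most $\ell+1$ elements.

A new label $a$ replaces $\theta_i$ by $1$ if $a>u_i$, by $0$ if $a<u_i$, and by $\theta_{i-1}$ if $a=u_i$, where $\theta_0=1$. This defines a monotone automaton, whose programs have length at most $r$.

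Start the appropriate program at each flag. A latch and a timer supply the current label and the step within its program. As in Theorem 16, a register then determines the automaton's state. The bits $\theta_\ell$, for all $u$, determine $\lambda$.

**Smooth suffixes.** Let $x$ be the padded input, and let $\Pi_t$ be the longest smooth suffix of $x(t-N,t]$. For each $\pi<r$, flag the positions where $x_t\ne x_{t-\pi}$. If the latest such position is $s$, the longest suffix with period $\pi$ has length $t-s+\pi$. Its letters are determined by the last $\pi$ letters. So timers and the given window determine $\Pi_t$, and a latch gives $\Pi_{t-1}$.

**Blocks.** For each non-smooth word $z$ of length $2r$, call the ends of its occurrences *$z$-flags*. They are positive and at least $r$ apart. Let $s$ be the latest $z$-flag strictly before $t$. Put $B^z_t=x(s,t]$ if $s$ exists and $t-s\le N$, and leave it undefined otherwise.

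A timer tells whether $B^z_t$ is defined and, if so, gives $t-s$. For each $i\le N$, latch the letter at the positions where $t-s=i$. The first $t-s$ latches then spell $B^z_t$. Label each $z$-flag $s$ by $(B^z_s,\Pi_{s-1})$, and compute the last $\ell$ labels.

**Reconstruction.** We now know $x(s,t]$ for each of the last $\ell$ $z$-flags $s$ that is joined to $t$ by defined blocks. For each such $s$, we therefore know the two suffixes
$$z\,x(s,t]\qquad\text{and}\qquad\Pi_{s-1}\,x_s\,x(s,t]$$
of $x(-\infty,t]$. We also know the suffix $\Pi_t$. It suffices to show that one of these has length at least $N$.

If $x(t-N,t]$ is smooth, it equals $\Pi_t$. Otherwise, by Fact 23, it has a first non-smooth factor $z$ of length $2r$, ending at some $s$. At most $\ell$ $z$-flags lie in $(t-N,t]$, and the blocks from $s$ to $t$ are all defined.

If this occurrence of $z$ starts at $t-N+1$, the first displayed suffix has length $N$. If not, $x(t-N,s-1]$ is smooth by Fact 23. It is then a suffix of $\Pi_{s-1}$, so the second displayed suffix has length at least $N$. ∎

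## C Limits of Monotone Cores and Rounded Sums

### Proof of Lemma 14

Each bit $\xi_j$ is a two-state monotone automaton controlled by the letter and the previous bit. So $L_k$ has level $k$.

For the lower bound, we first show that order-preserving maps $u,v,c,e$ of a chain, and any point $y$ of it, satisfy
$$ue=ve=e\ \text{ and }\ y\,vcuc=y\quad\Longrightarrow\quad ye=y\,vce.\tag{2}$$
Put $y'=yvc$, so that $y'uc=y$. Suppose $ye<y'e$. Then $(yv)e<(y'u)e$, so $yv<y'u$. Applying $c$ gives $y'\le y$, and hence $y'e\le ye$, a contradiction. The case $ye>y'e$ is symmetric.

Now suppose $L_k$ is recognized by a morphism into a wreath product (1) with factors $0,\dots,k-1$. This product is aperiodic, so fix an $\omega$ with $s^{\omega+1}=s^\omega$ throughout it. Write $a\equiv_jb$ if the words $a$ and $b$ act identically on $Z_0\times\dots\times Z_j$.

For each $j\le k-1$, we construct words $a\equiv_jb$ that use no letter $c_i$ with $i>j+1$. From every configuration of the bits, $a$ will leave $\xi_{j+1}=0$ and $b$ will leave $\xi_{j+1}=1$. For $j=k-1$, this contradicts recognition.

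For $j=0$, take $0\#^N$ and $1\#^N$ with $N$ large, using that $S_0$ is definite.

Suppose we have $a,b$ for some $j<k-1$. Let $T$ be the semigroup generated by their images. Choose $e\in\{a,b\}^+$ whose image is an idempotent in the minimal ideal of $T$. Then $eTe$ is a group, which is trivial by aperiodicity. Define
$$u=ea,\qquad v=eb,\qquad c=c_{j+2}\,e,\qquad g=(vcuc)^\omega,$$
$$a'=ge,\qquad b'=g\,vce.$$
The words $ue$, $ve$, and $e$ have the same image. The last $c_{j+2}$ in $a'$ immediately follows $a$, and the last one in $b'$ immediately follows $b$. So $a'$ and $b'$ leave $\xi_{j+2}=0$ and $\xi_{j+2}=1$, respectively.

It remains to prove $a'\equiv_{j+1}b'$. Modulo $\equiv_j$, the word $e$ is an idempotent power of $a$. Hence $u\equiv_jv\equiv_je$ and $g\equiv_j(ec)^\omega$.

Let $(z,y)$ lie in the image of $g$, with $z\in Z_0\times\dots\times Z_j$ and $y\in Z_{j+1}$. Then $z$ is fixed by $ec$. It is also fixed by $e$, because $g$ ends in $e$. So all four words $u,v,c,e$ fix $z$.

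Above $z$, these words therefore act on each chain of $Z_{j+1}$ by order-preserving maps with $ue=ve=e$. Aperiodicity gives $y\,vcuc=y$. By (2), applied to each chain, $(z,y)e=(z,y)vce$. Thus $a'\equiv_{j+1}b'$. ∎

### Proof of Lemma 15

Write $P=AB$ and $Q=BA$. Suppose $xQP^K=x$ but $xP\ne x$. Infinities are fixed by every addition, so all values on the run of $QP^K$ from $x$ are finite.

Put $y_i=xQP^i$. This sequence is monotone by A1, and $y_K\ne y_{K+1}$. So $y_0,\dots,y_K$ are distinct. After negating all numbers if necessary, we may assume
$$y_0<y_1<\dots<y_K=x.$$
For $0\le i<K$ and $0\le j\le2m$, let $y_{i,j}$ be the result of the first $j$ additions of $P$ applied to $y_i$. For fixed $j$, these $K$ floats are distinct, since they lead to distinct values $y_{i+1}$.

**Case 1: $M\ge96m$.** Let $R>0$ be the largest absolute value on the run, and put $\delta=2mR/M\le R/48$. By A3, any initial part of one pass through $P$ or $Q$ accumulates error at most $\delta$.

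Let $s_0=0,s_1,\dots,s_{2m}$ be the exact partial sums of $P$. Since $y_1>y_0$, we have $s_{2m}>-\delta$. The sequence $Q$ has the same exact sum, so $y_0>x-2\delta$. Therefore
$$|y_{i,j}-(x+s_j)|\le3\delta\qquad\text{for all }i,j.\tag{3}$$

Put $X_j=x+s_j$ and $H=\max_j|X_j|$. Each exact partial result of $Q$ from $x$ has one of the forms
$$X_0+X_{m+j}-X_m\qquad\text{or}\qquad X_{2m}-X_m+X_j,\qquad 0\le j\le m.$$
So it has absolute value at most $3H$. Together with (3), this gives $R\le3H+3\delta$.

Choose $j$ with $|X_j|=H$. For every $i$,
$$|y_{i,j}|\ge H-3\delta\ge R/3-4\delta\ge R/4.$$
By A3, these $K$ floats are at least $R/(4M)$ apart. By (3), they lie in an interval of length $6\delta=12mR/M$. Thus $K\le48m+1$, a contradiction.

**Case 2: $M<96m$.** Let $c>0$ be the largest absolute value of a summand, attained at step $j$ of $P$. No value on the run exceeds $2Mc$ in absolute value, since by A4 it would remain fixed and give $xP=x$.

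By A3, for each $i$, one of $y_{i,j-1}$ and $y_{i,j}$ has absolute value at least $c/3$. By A4, at most $(p+3)M$ floats have absolute value in $[c/3,2Mc]$. Since $p+3<10+\log_2m\le10m$, we obtain
$$K\le2(p+3)M<1920m^2,$$
again a contradiction. ∎

## D Standard Architecture

### Proof of Proposition 22

Enlarging the exponent range changes neither the integer accumulators nor the readouts, which are already zero or normal. We choose the range last, large enough for all the finitely many numbers below.

**Layout.** Reserve residual coordinates for a one-hot code of the letter, for the value and readout of every head, and for a decision bit. Each coordinate is zero until written, and is written once. Residual additions are therefore exact.

The encoder writes the letter and the values for the first layer. Queries and keys are zero, and the value and output maps copy coordinates. Each feedforward block must write the values for the next layer, or the decision bit. These are functions of the coordinates already written, which range over a finite set of vectors.

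**Tables.** For each vector $c$ in that set, two hidden layers compute
$$\mathrm{ReLU}\Bigl(1-\sum_i\Gamma\,\mathrm{ReLU}(z_i-c_i)-\sum_i\Gamma\,\mathrm{ReLU}(c_i-z_i)\Bigr),$$
where $\Gamma$ is a large power of two. If $z=c$, the result is $1$. Otherwise some subtracted term is at least $1$, and monotonicity of rounding makes the result $0$. The output layer multiplies these indicators by the desired values. At most one term of each sum is nonzero, so the table is computed exactly.

**Normalization.** Store every coordinate as an adjacent pair $(z,-z)$. Put four constant coordinates $(C,-C,C,-C)$ first, where $C$ is a power of two. Pad with zeros to a dimension $d$ that is a power of $4$. The computed mean is then exactly zero.

For large $C$, the sum of squares reaches $4C^2$ after four terms and absorbs all the others, by A4. The variance $4C^2/d$ likewise absorbs the fixed stabilizing constant of layer normalization. The computed standard deviation is thus the power of two $2C/\sqrt d$. Take this number as the learned scale, and take the bias to be zero. Layer normalization is then the identity on every vector that occurs.

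Finally, the decoder thresholds the decision bit. ∎
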